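# Joint Data and Semantics Lossy Compression with Separate Excess-Distortion Probabilities: Three Rates and Second-Order Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint data and semantics lossy compression, an encoder observes data and describes both the data and a correlated hidden source. Existing finite-blocklength results constrain the probability that either distortion is too large. We ask what happens when the two reconstructions have their own excess-distortion probabilities, $\epsilon_s$ and $\epsilon_x$.

We consider finite memoryless sources, distortion levels above their minima, and constraints that both affect the rate. The optimal rate is the semantic rate-distortion function if $\epsilon_s+\epsilon_x<1$, and the larger single-constraint rate if $\epsilon_s+\epsilon_x>1$. The line $\epsilon_s+\epsilon_x=1$ includes the problem of constraining the two median distortions. On this line, apart from one exceptional semantic distortion level, the rate is given by a third single-letter formula, which balances an error exponent against a strong converse exponent. This rate can lie strictly between the other two, and it is not determined by the conditional mean of the semantic distortion. At the exceptional level, the optimal rate need not converge.

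Under smoothness and nondegeneracy assumptions, we also obtain second-order expansions in all three regimes, assuming unequal single-constraint rates when $\epsilon_s+\epsilon_x>1$. Erased fair coin flips exhibit three distinct rates.

## I. Introduction

Data and its semantics often serve different users. A person views a decoded image while a machine acts on its labels, and each cares about how often its own reconstruction is poor. In joint data and semantics lossy compression (JDSLC) [1], both reconstructions come from one description of the data, and the semantic source is hidden from the encoder.

Yang, Shi, Shao and Yuan [2], [3] require the probability that *either* distortion exceeds its level to be at most $\epsilon$. Under regularity assumptions, they show that the logarithm of the smallest codebook size at blocklength $k$ is
$$kR+\sqrt{k\tilde V}\,\Phi^{-1}(1-\epsilon)+O(\log k).\tag{1}$$
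Here $R$ is the semantic rate-distortion function, $\tilde V$ is the noisy dispersion, and $\Phi$ is the standard Gaussian distribution function.

This criterion merges two different kinds of failure. The encoder knows whether a codeword will miss the data constraint, but it can only assess the chance of missing the semantic one. With separate budgets $\epsilon_s$ and $\epsilon_x$, it can choose blocks on which to abandon the data and spend its whole rate on the semantics. We ask how much rate this saves.

The most delicate case is $\epsilon_s+\epsilon_x=1$. Every code satisfies
$$\mathbb P[\text{semantics fail}]+\mathbb P[\text{data fail}]-1=\mathbb P[\text{both fail}]-\mathbb P[\text{both succeed}].\tag{2}$$
At a rate that suffices for either task but not for both, the two terms on the right can be made exponentially small together. Feasibility then depends on which is smaller. Thus two exponents determine a first-order rate, although the error probabilities are fixed.

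### A. Related Works and Discussions

The dispersion of lossy source coding was found in [4], [5], and that of noisy lossy source coding in [6]. The JDSLC results [2], [3] and their recent source-channel extension [7] use the joint criterion. Separate criteria were studied for successive refinement in [8], where the encoder observes both distortions.

A change of behavior when two error probabilities sum to more than one is known in multiterminal hypothesis testing, through the work of Tian and Chen [9] and Cao, Zhou and Tan [10]. The idea of randomly selecting between two single-purpose codes appears there. The boundary case is excluded in [10]. Our result on the boundary concerns constraints imposed exactly at each blocklength, as in [2]. An additional tolerance of $1/k$ would move the boundary into the lowest-rate regime.

The exponents we use are versions of the remote-source error exponent of Weissman and Merhav [11] and the strong converse exponent of Wu and Joudeh [12]. Our covering arguments use the method of types [13]. Hidden-source problems are ordinarily reduced, at first order, to a surrogate problem with the conditional mean distortion [14]. We show that this reduction fails when $\epsilon_s+\epsilon_x=1$.

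### B. Contributions and Organization

Under the standing assumptions of Section II, our contributions are as follows.

- We characterize the logarithm of the optimal codebook size within $O(\log k)$, with no slack in either error probability (Section III).
- We find the limiting rate for every $(\epsilon_s,\epsilon_x)\in(0,1)^2$, excluding one semantic level on the line $\epsilon_s+\epsilon_x=1$. An example shows that this exclusion is necessary (Section IV-A).
- Under further regularity assumptions, we find second-order terms in the three regimes. Two of them are bivariate Gaussian quantiles (Section IV-B).
- For erased fair coin flips, we give parameters for which the three rates are distinct and the surrogate reduction fails (Section V).

Section VI concludes the paper. The longer proofs are in the appendices.

## II. Preliminaries

### A. JDSLC with Separate Excess-Distortion Probabilities

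The pairs $(S_i,X_i)$ are i.i.d. with law $P_{SX}$ on a finite set $\mathcal S\times\mathcal A$, and $P=P_X$ has full support. A reconstruction letter is $w=(z,y)$ in the finite set $\mathcal W=\hat{\mathcal S}\times\hat{\mathcal A}$. The distortion measures $\mathsf d_s(s,z)$ and $\mathsf d_x(x,y)$ are finite and nonnegative, and are extended to blocks by averaging. The levels $d_s,d_x$ are fixed. Logarithms are natural.

**Definition 1.** A $(k,M,\epsilon_s,\epsilon_x)$ code consists of a random encoder $\mathcal A^k\to\{1,\dots,M\}$ and a random decoder $\{1,\dots,M\}\to\mathcal W^k$, without shared randomness, such that the events
$$\mathcal E_s=\{\mathsf d_s(S^k,Z^k)>d_s\},\qquad \mathcal E_x=\{\mathsf d_x(X^k,Y^k)>d_x\}$$
have probabilities at most $\epsilon_s$ and $\epsilon_x$. The least such $M$ is denoted by $M^\star$.

We write $\mathcal B=(\mathcal E_s\cup\mathcal E_x)^c$, and $\hat P$ for the type of $X^k$. The letters $Q$ and $J$ denote distributions on $\mathcal A$ and $\mathcal A\times\mathcal W$, and $I(J)$ is the mutual information of $J$. For a function $f$ on $\mathcal A\times\mathcal W$, put
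$$f(J)=\mathbb E_J[f],\qquad f_{\min}(Q)=\sum_xQ(x)\min_wf(x,w).$$
Let $\bar{\mathsf d}_s(x,z)$, $v(x,z)$ and $m(x,z)$ be the mean, the variance and the largest possible value of $\mathsf d_s(S,z)$ given $X=x$. Define
$$R(Q,a,b)=\min\{I(J):J_X=Q,\ \bar{\mathsf d}_s(J)\le a,\ \mathsf d_x(J)\le b\},$$
where an empty minimum is $+\infty$. Set $R_s(Q)=R(Q,d_s,\infty)$ and $R_x(Q)=R(Q,\infty,d_x)$, and abbreviate
$$R=R(P,d_s,d_x),\qquad R_s=R_s(P),\qquad R_x=R_x(P).$$

We assume throughout:

1. *(Interior Levels):* $d_s>\bar{\mathsf d}_{s,\min}(P)$ and $d_x>\mathsf d_{x,\min}(P)$.
2. *(Both Constraints Matter):* $R>\max\{R_s,R_x\}$.

In asymptotic statements, $\epsilon_s,\epsilon_x\in(0,1)$ are fixed.

### B. Exponents and the Critical Rate

Let $K$ range over distributions on $\operatorname{supp}(P_{SX})\times\mathcal W$, and put $\Delta(K)=D(K\|K_{XW}P_{S|X})$. For $r\ge0$, define
$$
\begin{aligned}
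E(J)&=\inf\{\Delta(K):K_{XW}=J,\ \mathsf d_s(K)>d_s\},\\
E(Q,r)&=\sup\{E(J):J_X=Q,\ I(J)\le r\},\\
F(r)&=\min_{K:\ \mathsf d_s(K)\le d_s,\ \mathsf d_x(K)\le d_x}\big\{D(K_X\|P)+\Delta(K)+|I(K_{XW})-r|^+\big\}.
\end{aligned}
$$
Note that $E(J)=\infty$ exactly when $m(J)\le d_s$. The quantity $E(Q,r)$ is the exponent of semantic failure when a block of type $Q$ is encoded for its semantics alone. The quantity $F(r)$ is the exponent of meeting both constraints. They cross at
$$C(Q)=\inf\{r\ge0:D(Q\|P)+E(Q,r)\ge F(r)\}.$$
The *critical rate* is
$$R_c=\max\{R_x,\ C(P),\ R_o\},\qquad R_o=\sup_Q\min\{R_x(Q),C(Q)\}.\tag{3}$$
Its first two terms allow typical blocks to be encoded for either purpose. The third allows every block to be encoded for at least one.

**Property 1.**

(a) $F$ is convex, continuous and nonincreasing, and $F(r)=0$ if and only if $r\ge R$.

(b) The supremum defining $E(Q,r)$ is attained. The function $C$ is lower semicontinuous, and $C(Q)\le r$ if and only if $D(Q\|P)+E(Q,r)\ge F(r)$.

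(c) $R_s\le C(P)\le\sup_QC(Q)<R$.

(d) If $R_s>0$ and every $J$ achieving $R_s$ has $v(J)>0$, then $C(P)>R_s$.

(e) $R_x(\cdot)$ is continuous at $P$. If $d_s\ne m_{\min}(P)$, so is $C$.

*Proof.* See Appendix A. ∎

## III. Nonasymptotic Bounds

Let $N_k=(k+1)^{|\mathcal A||\mathcal W|}$, an upper bound on the number of joint types. If $(x^k,w^k)$ has joint type $J$, then
$$\pi(J)=\mathbb P[\mathsf d_s(S^k,z^k)>d_s\mid X^k=x^k]$$
depends only on $J$ and $k$. Hence, if $\mathbf J$ is the joint type of the input and output of a code,
$$\mathbb P[\mathcal E_s]=\mathbb E[\pi(\mathbf J)],\qquad \mathbb P[\mathcal E_x]=\mathbb P[\mathsf d_x(\mathbf J)>d_x].\tag{4}$$

**Definition 2.** A *strategy* is a random joint type $\mathbf J$ with $X$-marginal $\hat P$. It has *cost at most* $\ell\ge0$ if, for every joint type $J$,
$$q_J:=\mathbb P[\mathbf J=J\mid\hat P=J_X]\le e^{\ell-kI(J)}.$$

The condition is automatic for types with $kI(J)\le\ell$. In constructing strategies, we freely use a uniform random variable independent of $\hat P$.

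**Theorem 1.** *(Converse):* The joint type of any code with $M$ messages is a strategy of cost at most $\log(MN_k)$. Consequently, with $r_M=k^{-1}\log(MN_k^2k^2)$,
$$\mathbb P[I(\mathbf J)>r_M\mid\hat P=Q]\le k^{-2}\quad\text{for every type }Q.\tag{5}$$

*Proof.* Given $\hat P=Q$, the input is uniform on at least $e^{kH(Q)}/N_k$ sequences. Any reconstruction has joint type $J$ with at most $e^{kH_J(X|W)}$ of them. Bound each encoder probability by one, average over the decoder, and sum over the messages. This gives $q_J\le MN_ke^{-kI(J)}$. Summing over types gives (5). ∎

**Theorem 2.** *(Achievability):* Every strategy of cost at most $\ell$ has exactly the law of the joint type of some code with
$$M\le3N_k^3\gamma e^{\ell},\qquad\gamma=1+k\log|\mathcal A|.$$

*Proof.* Fix $J$ with $q_J>0$. A uniformly drawn word of type $J_W$ *covers* a given $x^k$ of type $J_X$, meaning that their joint type is $J$, with probability at least
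$$e^{-kI(J)}/N_k\ge q_Je^{-\ell}/N_k.$$
Draw a list of $\lceil2N_k^2\gamma e^\ell\rceil$ such words independently. A given sequence remains uncovered with probability at most $e^{-2N_k\gamma q_J}$.

Call $J$ *heavy* if $q_J\ge1/(2N_k)$, and *light* otherwise. For heavy $J$, the expected number of uncovered sequences is less than one, so some list covers the whole type class. For light $J$, some list covers a fraction
$$f_J\ge1-e^{-2N_kq_J}\ge N_kq_J.$$
Take the union of these lists as the codebook.

On an input of type $Q$, the encoder selects each light $J$ whose list covers the input with probability $q_J/f_J\le1/N_k$. With the remaining probability, it selects a heavy type with marginal $Q$, with weights proportional to $q_J$. At least one such type exists. It then sends a covering word from the selected list.

Averaged over the type class, each light type has probability $q_J$. The heavy types share the remainder in the correct proportions, so they also have probabilities $q_J$. ∎

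Let $\ell^\star$ be the least cost of a strategy for which the quantities in (4) are at most $\epsilon_s$ and $\epsilon_x$. The two theorems give, for every $k$,
$$\ell^\star-\log N_k\le\log M^\star\le\ell^\star+\log(3N_k^3\gamma).$$
The error probabilities are preserved exactly. This is needed on the critical line, where the available margin is exponentially small.

## IV. Asymptotic Analysis

### A. The Three Rates

For a random variable $\xi$, let $\mathsf q_\alpha(\xi)=\inf\{r:\mathbb P[\xi\le r]\ge\alpha\}$. The first result requires no smoothness.

**Theorem 3.** *(Critical Line):* Let $\epsilon_s+\epsilon_x=1$, and put
$$r_k^{\pm}=\max\Big\{R_o,\ \mathsf q_{1-\epsilon_x\pm1/k}\big(R_x(\hat P)\big),\ \mathsf q_{1-\epsilon_s\pm1/k}\big(C(\hat P)\big)\Big\}.$$
Then
$$kr_k^--O(\log k)\le\log M^\star\le kr_k^++O(\log k).$$

*Proof.* See Appendix B. ∎

**Theorem 4.** *(First-Order Asymptotics):* Under the standing assumptions,
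$$
\lim_{k\to\infty}\frac{\log M^\star}{k}=
\begin{cases}
R,&\epsilon_s+\epsilon_x<1,\\
R_c,&\epsilon_s+\epsilon_x=1\ \text{ and }\ d_s\ne m_{\min}(P),\\
\max\{R_s,R_x\},&\epsilon_s+\epsilon_x>1.
\end{cases}
$$
Moreover, $\max\{R_s,R_x\}\le R_c<R$. The first inequality is strict if $R_s\ge R_x$, $R_s>0$, and every $J$ achieving $R_s$ has $v(J)>0$.

*Proof.* Suppose $\epsilon_s+\epsilon_x<1$. Then $\mathbb P[\mathcal B]\ge1-\epsilon_s-\epsilon_x>0$, so Lemma 3 in Appendix A and Property 1(a) exclude rates below $R$. Lemma 1(d) and Theorem 2 achieve every rate above $R$.

Suppose $\epsilon_s+\epsilon_x>1$. The same converse, with one constraint removed at a time, gives the lower bound $\max\{R_s,R_x\}$. At any higher rate, use the semantic strategy of Lemma 1(d) with a fixed probability $\alpha\in(1-\epsilon_s,\epsilon_x)$, and the data strategy otherwise. The semantic and data failure probabilities are at most $1-\alpha+o(1)$ and $\alpha+o(1)$.

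On the critical line, Property 1(e) shows that $R_x(\hat P)\to R_x$ and $C(\hat P)\to C(P)$ in probability. Thus $r_k^\pm\to R_c$. The inequalities follow from Property 1(c), (d). ∎

The exceptional level cannot be admitted, even for the median criterion.

**Proposition 1.** *(Nonconvergence):* For every $r\in(\log2,2\log2)$, there is an instance satisfying the standing assumptions, with $d_s=m_{\min}(P)$ and $\epsilon_s=\epsilon_x=1/2$, such that
$$\liminf_{k\to\infty}\frac{\log M^\star}k\le\log2,\qquad\limsup_{k\to\infty}\frac{\log M^\star}k\ge r.$$

*Proof.* Let $X',X'',B,N$ be independent bits with means $1/2$, $1/2$, $1/3$ and $1-\eta$, where $\eta>0$ is small. Put $X=(X',X'',B)$ and $S=(X'',BN)$. With binary reconstructions, set
$$\mathsf d_s(S,z)=1\{z\ne X''\}+BN,\quad \mathsf d_x(X,y)=1\{y\ne X'\},\quad d_s=\tfrac13,\quad d_x=\eta.$$
Writing $h$ for binary entropy, we have $R_s=\log2-h(\eta/3)$, $R_x=\log2-h(\eta)$ and $R=R_s+R_x$. The standing assumptions hold, and $m_{\min}(P)=1/3$.

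As $\eta\to0$, the value $F(r)$ stays bounded away from zero. Otherwise a limit of minimizers would have $K_X=P$, $S=(X'',B)$ and $I(K_{XW})\le r$. Its distortion constraints would force $(Z,Y)=(X'',X')$, contradicting $r<2\log2$. Fix $\eta$ such that $F(r)>-\log(1-\eta)$.

Put $s_k=\sqrt{4\pi k/9}$. The lattice Edgeworth expansion [15, Sec. XVI.4] gives
$$
\mathbb P\Big[\sum_iB_i\le\frac k3\Big]=
\begin{cases}
\frac12+\frac{5}{9s_k}+o(k^{-1/2}),&k\equiv0\pmod3,\\
\frac12-\frac{1}{9s_k}+o(k^{-1/2}),&k\equiv2\pmod3.
\end{cases}
$$

In the first case, send $(X''_i)$ losslessly on a subevent of $\{\sum_iB_i\le k/3\}$ of probability $1/2$. Send $(X'_i)$ losslessly otherwise. Both constraints hold with $M=2^{k+1}$.

In the second case, consider a type with $Q(B=1)>1/3$. Forcing $N=1$ causes semantic failure, so $E(Q,r)\le-\log(1-\eta)$. If $Q$ is also in a small fixed neighborhood of $P$, then $C(Q)>r$. Hence $\mathbb P[C(\hat P)\le r]<1/2-1/k$ for large $k\equiv2\pmod3$, and Theorem 3 applies. ∎

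### B. Second-Order Asymptotics

Call a function *smooth at a point* if it agrees with an affine function up to $O(t^2)$ at distance $t$ from that point. Twice continuous differentiability suffices. If $f(Q)$ is smooth at $P$, write its affine part as $\sum_xQ(x)\dot f(x)$, and put $V[f]=\operatorname{Var}[\dot f(X)]$.

The joint problem is *regular* if:

1. *(Smoothness):* $R(Q,a,b)$ is smooth at $(P,d_s,d_x)$.
2. *(Hidden Variance):* $v(J)$ has the same value $\sigma^2>0$ for all $J$ achieving $R$.

The optimal test channel need not be unique. For a regular problem, put
$$V=V[R(\cdot,d_s,d_x)],\qquad\lambda_s=-\partial_aR(P,d_s,d_x),\qquad\tau=\lambda_s\sigma.$$
The dispersion in (1) is $\tilde V=V+\tau^2$. Regularity of the *semantic problem*, and its parameters $V_s,\tau_s$, are defined in the same way from $R(Q,a,\infty)$.

For independent standard Gaussians $G_1,G_2$, let
$$\Psi_{V,\tau}(L,\alpha)=\mathbb P\big[G_1\le\Phi^{-1}(\alpha),\ \sqrt V\,G_1+\tau G_2\le L\big].$$
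For $\tau>0$ and $0<\beta<\alpha$, let $L_{V,\tau}(\alpha,\beta)$ be the unique solution of $\Psi_{V,\tau}(L,\alpha)=\beta$.

**Theorem 5.** *(Second-Order Asymptotics):* Under the standing assumptions, each of the following expansions holds up to $O(\log k)$.

(a) If $\epsilon_s+\epsilon_x<1$ and the joint problem is regular, then
$$\log M^\star=kR+\sqrt k\,L_{V,\tau}(1-\epsilon_x,\ 1-\epsilon_x-\epsilon_s).$$

(b) If $\epsilon_s+\epsilon_x=1$ and $R_x(\cdot)$ and $C(\cdot)$ are smooth at $P$, then
$$\log M^\star=\max\Big\{kR_o,\ \ kR_x+\sqrt{kV[R_x]}\,\Phi^{-1}(1-\epsilon_x),\ \ kC(P)+\sqrt{kV[C]}\,\Phi^{-1}(1-\epsilon_s)\Big\}.$$

(c) If $\epsilon_s+\epsilon_x>1$, $R_s>R_x$, and the semantic problem is regular, then
$$\log M^\star=kR_s+\sqrt k\,L_{V_s,\tau_s}(\epsilon_x,\ 1-\epsilon_s).$$

(d) If $\epsilon_s+\epsilon_x>1$, $R_x>R_s$, and $R_x(\cdot)$ is smooth at $P$, then
$$\log M^\star=kR_x+\sqrt{kV[R_x]}\,\Phi^{-1}(1-\epsilon_x).$$

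*Proof.* See Appendix C. ∎

In (a), $G_1$ represents the difficulty of the observed block and $G_2$ the hidden noise. The encoder abandons the data on the hardest fraction $\epsilon_x$ of blocks. This truncates $G_1$ and leaves $G_2$ unchanged. Since $\tau>0$, the definition of $\Psi$ gives
$$\sqrt{\tilde V}\,\Phi^{-1}(1-\epsilon_s-\epsilon_x)<L_{V,\tau}(1-\epsilon_x,1-\epsilon_x-\epsilon_s)<\sqrt{\tilde V}\,\Phi^{-1}(1-\epsilon_s).$$
The coefficient in (1), with $\epsilon=\epsilon_s$, is recovered as $\epsilon_x\downarrow0$. In (c), the data constraint has no first-order effect, but it strictly increases the second-order term of the noisy source coding problem [6].

## V. Case Study: Erased Fair Coin Flips

Let $S$ be a fair bit, and let $X\in\{0,1,e\}$ be its output through an erasure channel with erasure probability $0<\delta<1/3$. Both distortions are Hamming, with $z\in\{0,1\}$ and $y\in\{0,1,e\}$. Put
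$$p_1=d_s-\delta/2,\qquad p_2=d_x-p_1,\qquad p_0=1-d_x.$$
We assume $0<p_1<p_2<\delta$. This is the interior of the region $\mathcal D_4$ of [2], where $R$ and $\tilde V$ were computed. The semantic problem alone was treated in [6].

### A. Rates and Dispersions

**Theorem 6.** *(Erased Fair Coin Flips):* In this region the standing assumptions hold, the joint and semantic problems are regular, and $R_x(\cdot)$ is smooth at $P$. The rates are
$$
\begin{aligned}
R&=H(P)-H(p_0,p_1,p_2),\\
R_s&=(1-\delta)\big[\log2-h\big(p_1/(1-\delta)\big)\big],\\
R_x&=H(P)-h(d_x)-d_x\log2.
\end{aligned}
$$
With $\lambda_s=\log(p_2/p_1)$ and $\mu=\log((1-\delta-p_1)/p_1)$,
$$V=\delta(1-\delta)\Big(\log\frac{1-\delta}{2\delta}+\frac{\lambda_s}2\Big)^2,\qquad\tau^2=\frac{\delta\lambda_s^2}4,$$
$$V_s=\delta(1-\delta)\log^2\cosh\frac\mu2,\qquad\tau_s^2=\frac{\delta\mu^2}4.$$
Furthermore:

(a) If $R_s\ge R_x$, then $R_s<R_c<R$.

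(b) If $R_s\ge r_0:=\log3-h(d_x)-d_x\log2$, then $R_c=C(P)>R_s$. In contrast, the surrogate problem, which has $S=X$ and semantic distortion $\bar{\mathsf d}_s$, has critical rate $R_s$.

The exceptional level in Theorem 4 is $d_s=\delta$.

*Proof.* For $(Q,a,b)$ near $(P,d_s,d_x)$, put $\theta=Q(e)$ and
$$(t_0,t_1,t_2)=(1-b,\ a-\theta/2,\ b-a+\theta/2).$$
Then $0<t_1<t_2<t_0$. Define
$$B_{zy}(x)=t_0\,(t_1/t_2)^{1\{x=1-z\}}\,(t_2/t_0)^{1\{x\ne y\}}.$$
For $y\in\{z,e\}$, this vector is a permutation of $(t_0,t_1,t_2)$. For $y=1-z$, its sum is at most one, because $(t_2-t_0)(t_2-t_1)\le0$. Every feasible $J$ therefore satisfies
$$H(X|W)\le\mathbb E[-\log B_W(X)]\le H(t_0,t_1,t_2).$$
Equality is attainable whenever $Q$ is a mixture of the four vectors with $y\in\{z,e\}$. They form a trapezoid, symmetric under $0\leftrightarrow1$, whose parallel sides have $e$-coordinates $t_2$ and $t_0$. Since $p_2<\delta<p_0$, the point $P$ is interior to it. Hence, locally,
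$$R(Q,a,b)=H(Q)-H(t_0,t_1,t_2).$$
Its derivatives in $a$ and $b$ are negative, so $R>\max\{R_s,R_x\}$.

Next, $I(X;Z)\ge(1-\theta)I(X;Z\mid X\ne e)$, with equality when $Z$ is independent of the erasure indicator. The binary rate-distortion function then gives, locally,
$$R(Q,a,\infty)=(1-\theta)\Big[h\Big(\frac{Q(1)}{1-\theta}\Big)-h\Big(\frac{t_1}{1-\theta}\Big)\Big].$$
Fano's inequality gives $R_x(Q)\ge H(Q)-h(d_x)-d_x\log2$. The symmetric backward channel attains this near $P$, since $d_x<2\delta$. Finally, $v(J)=\delta/4$ whenever $J_X=P$. Regularity follows, and differentiation gives the variances.

Part (a) follows from Theorem 4. For (b), the ternary symmetric test channel with error probability $d_x$ has capacity $r_0$, so $R_x(Q)\le r_0$ for every $Q$. Thus $R_x,R_o\le R_s$, and $R_c=C(P)$ in both problems. In the original problem, Property 1(d) applies. In the surrogate problem, $m=\bar{\mathsf d}_s$, so $E(P,R_s)=\infty$ and $C(P)=R_s$. ∎

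### B. Numerical Results

Both exponents have simple forms. For $J_X=P$, the value $E(J)$ depends only on the probability $p$ of an error at an unerased position, and is nonincreasing in $p$. Hence
$$E(P,r)=\delta\Big[\log2-h\Big(\frac{d_s-p}\delta\Big)\Big]\quad\text{at}\quad r=(1-\delta)\Big[\log2-h\Big(\frac p{1-\delta}\Big)\Big],$$
for $0\le p\le p_1$ with $d_s-p<\delta$.

By convexity and symmetry, the minimum defining $F$ is attained with $K_X=Q_\theta=(\frac{1-\theta}2,\frac{1-\theta}2,\theta)$ for some $\theta$. Writing $\beta$ for the error fraction on erased positions,
$$F(r)=\min_{\theta,\beta\in[0,1]}\Big\{D(Q_\theta\|P)+\theta[\log2-h(\beta)]+\big|R\big(Q_\theta,d_s+\theta(\tfrac12-\beta),d_x\big)-r\big|^+\Big\}.$$

Take $\delta=0.2$, $d_s=0.12$ and $d_x=0.2$. Then $R_s\approx0.4610$ exceeds $r_0\approx0.4596$, so Theorem 6(b) applies. Numerical evaluation gives the following limiting rates, in nats per symbol.

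| Regime | Hidden source | Surrogate problem |
|---|---|---|
| $\epsilon_s+\epsilon_x<1$ | 0.490 | 0.490 |
| $\epsilon_s+\epsilon_x=1$ | 0.475 | 0.461 |
| $\epsilon_s+\epsilon_x>1$ | 0.461 | 0.461 |

For $\epsilon_s=\epsilon_x=0.05$, the coefficient of $\sqrt k$ is approximately $1.20$. The joint criterion (1) gives $1.43$ at $\epsilon=0.05$ and $1.11$ at $\epsilon=0.1$.

## VI. Conclusion

When both constraints matter, separate reliability requirements divide finite-alphabet JDSLC into three regimes. On the line $\epsilon_s+\epsilon_x=1$, rare double successes must compensate for rare double failures. This produces the rate (3), which can depend on the hidden source beyond its conditional mean distortion.

Two second-order questions remain open here. Theorem 5 does not cover $R_s=R_x$ when $\epsilon_s+\epsilon_x>1$. We also have not verified the smoothness of $C$ for erased fair coin flips, although Theorems 3 and 4 do not require it.

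## Appendix A: Auxiliary Results

Put $\omega=(\log k)/k$. Constants denoted by $c$ may change from line to line, and do not depend on $k$, on types, or on $r$. All statements involving $k$ are for sufficiently large $k$. For a test channel $T$, the joint law with input $Q$ is written $QT$.

**Lemma 1.**

(a) Changing a distribution by $O(1/k)$ changes $I$, $\Delta$ and $D(\cdot\|P)$ by $O(\omega)$.

(b) *(Rounding):* If $J_X$ is a type and $f$ is any function, there is a type $J'$ with the same $X$-marginal such that $\|J'-J\|\le c/k$ and $f(J')\le f(J)$. The constant does not depend on $f$. The rounding can be done for $\bar{\mathsf d}_s$ and $\mathsf d_x$ simultaneously. Similarly, if $K_{XW}$ is a type, then $K$ can be rounded without changing $K_{XW}$ or decreasing $\mathsf d_s(K)$.

(c) *(Repair):* For fixed $f$ and any $t\ge0$, there is $J'$ with the same $X$-marginal as $J$ such that $\|J'-J\|\le ct$ and
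$$f(J')\le\max\{f(J)-t,\ f_{\min}(J_X)\}.$$
Similarly, there is $K'$ with $K'_{XW}=K_{XW}$, $\|K'-K\|\le ct$ and $\mathsf d_s(K')\ge\min\{\mathsf d_s(K)+t,\ m(K_{XW})\}$.

(d) *(Slack):* For fixed $r>R$, there are $T$ and $\eta>0$ such that, for all $Q$ near $P$, we have $I(QT)\le r-\eta$ and both mean distortions are at least $\eta$ below their levels. Consequently, every type near $P$ extends to a joint type with $I(J)\le r$, $\mathsf d_x(J)\le d_x$, and exponentially small $\pi(J)$. The corresponding single-constraint statements hold for $r>R_s$ and for $r>R_x$.

*Proof.* Part (a) is the continuity bound for entropy [13]. For (b), round every entry down and, for each $x$, give the remaining mass to a minimizer of $f(x,\cdot)$. A single pair $(z,y)$ minimizes both distortions.

For (c), let $t_f$ be the smallest positive gap $f(x,w)-\min_{w'}f(x,w')$. If there is none, take $J'=J$. Otherwise move mass $t/t_f$ from nonminimizing letters to minimizing ones, or all such mass if less is available. For $K$, argue in the same way with a maximizing $s\in\operatorname{supp}P_{S|X=x}$.

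For (d), mix an optimal test channel with a small amount of a distortion-minimizing one. Then use continuity, rounding and Hoeffding's inequality. ∎

Let $\Lambda_t(x,z)=\log\mathbb E[e^{t\mathsf d_s(S,z)}\mid X=x]$. The Gibbs variational formula gives
$$E(J)\ge\sup_{t\ge0}\{td_s-\Lambda_t(J)\}.\tag{6}$$
If $m(J)>d_s$, Slater's condition holds. In that case (6) is an equality and the supremum is attained.

*Proof of Property 1.* (a) The objective defining $F$ is the maximum of
$$D(K_X\|P)+\Delta(K)\quad\text{and}\quad D(K\|P_{SX}\times K_W)-r.$$
It is therefore jointly convex in $(K,r)$. It is also nonincreasing and 1-Lipschitz in $r$. It vanishes exactly when $K=JP_{S|X}$ with $J_X=P$ and $I(J)\le r$.

(b) Fix a kernel $T'(s|x,w)$ supported within $P_{S|X=x}$. The function of $J$ that equals $\Delta(JT')$ when $\mathsf d_s(JT')>d_s$, and $+\infty$ otherwise, is upper semicontinuous. So is the infimum of these functions, which is $E(J)$. By compactness, $E(Q,r)$ is attained and is jointly upper semicontinuous. Thus the set $\{(Q,r):D(Q\|P)+E(Q,r)\ge F(r)\}$ is closed. It is also preserved by increasing $r$, which proves the claims.

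(c) If $r<R_s$, every $J$ with $J_X=P$ and $I(J)\le r$ has $\bar{\mathsf d}_s(J)>d_s$. Hence $E(P,r)=0<F(r)$, and $C(P)\ge R_s$.

Now fix $r_1\in(R_s,R)$. By Lemma 1(d) and Pinsker's inequality, $E(Q,r_1)$ is bounded away from zero near $P$. Therefore
$$e_0=\inf_Q\{D(Q\|P)+E(Q,r_1)\}>0.$$
Choose $r_2\in[r_1,R)$ with $F(r_2)\le e_0$. Then $C(Q)\le r_2$ for all $Q$.

(d) Let $J_X=P$ and $I(J)\le R_s$. Then $\bar{\mathsf d}_s(J)\ge d_s$, since otherwise mixing with a product law would contradict the definition of $R_s>0$. If the inequality is strict, then $E(J)=0$. If equality holds, then $v(J)>0$, so an arbitrarily small change in the law of $S$ raises the distortion above $d_s$. Again $E(J)=0$. Thus $E(P,R_s)=0<F(R_s)$, and (b) applies.

(e) Compactness gives lower semicontinuity of $R_x(\cdot)$, and Lemma 1(d) gives upper semicontinuity at $P$.

For $C$, fix $r'\in(C(P),R)$. By (a), $F$ is strictly decreasing on $[0,R]$. By (b), there is then $J=PT$ with $I(J)<r'$ and $E(J)>F(r')$. If $m(J)>d_s$, formula (6) shows that $E(QT)>F(r')$ for $Q$ near $P$. If $m(J)\le d_s$, the hypothesis gives $m_{\min}(P)<d_s$. A small modification of $T$ then has $m(PT)<d_s$ and $I(PT)<r'$, so $E(QT)=\infty$ near $P$. In both cases $C(Q)\le r'$ near $P$. Together with (b), this proves continuity. ∎

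**Lemma 2.** Every joint type satisfies $\pi(J)\ge k^{-c}e^{-kE(J)}$. For every type $Q$ and $r\ge0$, some joint type $J$ has
$$J_X=Q,\qquad I(J)\le r+c\omega,\qquad\pi(J)\le e^{-kE(Q,r)}.$$

*Proof.* Round any $K$ admissible for $E(J)$ without decreasing $\mathsf d_s(K)$. The resulting conditional type class has probability at least $k^{-c}e^{-k\Delta(K)}$. This proves the first claim.

For the second, take a maximizer for $E(Q,r)$. If its value is infinite, round it with $f=m$, obtaining $\pi=0$. Otherwise round it with $f=\Lambda_t$, where $t$ attains (6), and apply the Chernoff bound. ∎

**Lemma 3.** Every code with $M$ messages satisfies
$$\mathbb P[\mathcal B]\le k^ce^{-kF(k^{-1}\log M)}.$$
For every $r\ge0$, some joint type $J$ has $\mathsf d_x(J)\le d_x$ and
$$\mathbb P[\hat P=J_X]\,e^{-k|I(J)-r|^+}\,(1-\pi(J))\ge k^{-c}e^{-kF(r)}.$$

*Proof.* By Theorem 1, the probability that $(S^k,X^k,W^k)$ has type $K$ is at most
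$$e^{-kD(K_X\|P)}\min\{1,MN_ke^{-kI(K_{XW})}\}\,e^{-k\Delta(K)}.$$
Sum over the types satisfying both constraints.

For the second claim, mix a minimizer for $F(r)$ with weight $c/k$ of a fixed distribution that satisfies both constraints strictly. For large enough $c$, rounding gives a feasible type $K$. Take $J=K_{XW}$, and use Lemma 1(a) with the standard lower bounds on type probabilities. ∎

Fix $\bar r$ with $\max\{R_x,\sup_QC(Q)\}<\bar r<R$. Convexity gives
$$F(r)-F(r')\ge\kappa(r'-r)\quad\text{for }0\le r\le r'\le\bar r,\qquad\kappa=\frac{F(\bar r)}{R-\bar r}>0.\tag{7}$$

**Lemma 4.** Let $R_{o,k}$ be the maximum of $\min\{R_x(Q),C(Q)\}$ over types $Q$. Then $R_o-O(\omega)\le R_{o,k}\le R_o$.

*Proof.* Assume $R_o>0$. Choose $Q$ with $\min\{R_x(Q),C(Q)\}>r$, where $r=R_o-1/k$. Consider the two strict linear inequalities
$$\mathsf d_{x,\min}(\cdot)>d_x,\qquad m_{\min}(\cdot)>d_s.$$
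There is a type $Q'$ within $O(1/k)$ of $Q$ that satisfies whichever of them $Q$ satisfies. To obtain it, fix in advance one solution of each solvable subsystem, mix $Q$ with weight $c/k$ of the relevant solution, and round.

Let $(f,d)$ be $(\mathsf d_x,d_x)$ or $(m,d_s)$. If $f(Q'T)\le d$, then $f_{\min}(Q')\le d$, and hence $f_{\min}(Q)\le d$. Repairing $QT$ therefore yields a distribution $J$ with
$$J_X=Q,\qquad f(J)\le d,\qquad I(J)\le I(Q'T)+c\omega.\tag{8}$$
In particular, $R_x(Q')\ge r-c\omega$.

Put $r'=r-A\omega$ for a large constant $A$, and let $I(Q'T)\le r'$. Then $I(QT)\le r$. Since $C(Q)>r$, some kernel $T'$ satisfies
$$\mathsf d_s(QTT')>d_s,\qquad D(Q\|P)+\Delta(QTT')<F(r).$$
Also $m(Q'T)>d_s$, because otherwise (8) would give $E(Q,r)=\infty$. We can thus repair $Q'TT'$ by $O(1/k)$ so that its semantic distortion exceeds $d_s$. It follows that
$$D(Q'\|P)+E(Q',r')\le F(r)+c\omega,$$
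with $c$ independent of $A$. By (7), the right side is less than $F(r')$ when $A>c/\kappa$. Hence $C(Q')>r'$. ∎

## Appendix B: Proof of Theorem 3

By Property 1(c) and the continuity of $R_x(\cdot)$ at $P$, we have $\limsup_kr_k^+<\bar r$. Below, $A$ is a sufficiently large constant, and the constants $c$ do not depend on it.

*Achievability.* Put $r=r_k^+$ and $r'=r+A\omega$. Let $J^\circ$ be the type given by Lemma 3 at rate $r'$. Reserve a subevent $\mathcal R$ of $\{\hat P=J^\circ_X\}$ with conditional probability
$$k^{-1}e^{-k|I(J^\circ)-r'|^+}.$$
In particular, $\mathbb P[\mathcal R]\le1/k$.

Since $r\ge R_o$, every $Q$ with $R_x(Q)>r$ has $C(Q)\le r$. We can therefore choose an event $\mathcal G$ of probability exactly $\epsilon_x$ such that
$$\{R_x(\hat P)>r\}\setminus\mathcal R\ \subseteq\ \mathcal G\ \subseteq\ \{C(\hat P)\le r\}\setminus\mathcal R.$$
Indeed, the left event has probability at most $\epsilon_x$, and the right event has probability at least $1-\epsilon_s=\epsilon_x$.

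Use the following strategy:

- On $\mathcal R$, use $J^\circ$.
- On $\mathcal G$, use the type given by Lemma 2 for $(\hat P,r)$.
- Elsewhere, use a minimizer for $R_x(\hat P)$, rounded without increasing the data distortion.

The last two choices have mutual information at most $r'$. By the choice of $\mathcal R$, the cost is at most $kr'$. The data constraint can fail only on $\mathcal G$.

By Lemmas 2 and 3, the probability of semantic success is at least
$$\epsilon_x-\sum_{\text{types }Q:\,C(Q)\le r}e^{-k[D(Q\|P)+E(Q,r)]}+k^{-c}e^{-kF(r')}.$$
By Property 1(b) and (7), this is at least
$$\epsilon_x+e^{-kF(r)}\big(k^{\kappa A-c}-N_k\big)\ge\epsilon_x=1-\epsilon_s.$$
Theorem 2 completes the upper bound.

*Converse.* Take any admissible code, and put $r=k^{-1}\log M+A\omega$, so that $r\ge r_M$. We may assume $r\le\bar r$. By (2), Lemma 3 and (7),
$$\mathbb P[\mathcal E_s\cap\mathcal E_x]\le\mathbb P[\mathcal B]\le k^{c-\kappa A}e^{-kF(r)}.\tag{9}$$
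In particular, $\mathbb P[\mathcal B]$ is exponentially small. We compare $r$ with each term of $r_k^-$.

First, data success together with $I(\mathbf J)\le r$ implies $R_x(\hat P)\le r$. By (5),
$$\mathbb P[R_x(\hat P)\le r]\ge1-\epsilon_x-k^{-2}.\tag{10}$$
Thus $r\ge\mathsf q_{1-\epsilon_x-1/k}(R_x(\hat P))$.

Second, suppose a type $Q$ has $R_x(Q)>r$ and $C(Q)>r$. On $\{\hat P=Q,\ I(\mathbf J)\le r\}$, the data constraint fails. By (5) and Lemma 2,
$$\mathbb P[\mathcal E_s\cap\mathcal E_x]\ge k^{-c}e^{-k[D(Q\|P)+E(Q,r)]}\ge k^{-c}e^{-kF(r)}.$$
This contradicts (9) for large $A$. Hence $r\ge R_{o,k}\ge R_o-O(\omega)$.

Third, suppose $\mathbb P[C(\hat P)\le r]<1-\epsilon_s-1/k$. Since $\mathbb P[\mathcal E_x]\ge1-\epsilon_s-\mathbb P[\mathcal B]$, the event
$$\mathcal E_x\cap\{C(\hat P)>r\}\cap\{I(\mathbf J)\le r\}$$
has probability at least $1/(2k)$. It is determined by $\mathbf J$, and on it $E(\mathbf J)\le E(\hat P,r)<F(r)$. Lemma 2 again gives $\mathbb P[\mathcal E_s\cap\mathcal E_x]\ge k^{-c}e^{-kF(r)}$, contradicting (9). Thus $r\ge\mathsf q_{1-\epsilon_s-1/k}(C(\hat P))$.

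Together, these bounds give $r\ge r_k^--O(\omega)$. ∎

## Appendix C: Proof of Theorem 5

Put $\zeta=(\log k)/\sqrt k$ and $\mathcal T_k=\{Q:\|Q-P\|_\infty^2\le\omega\}$. Hoeffding's inequality gives $\mathbb P[\hat P\notin\mathcal T_k]\le2|\mathcal A|k^{-2}$. We call the types in $\mathcal T_k$ typical. Wherever a strategy is unspecified, it uses a constant reconstruction word.

### A. Parts (b) and (d)

If $f$ is smooth at $P$, then $f(\hat P)=k^{-1}\sum_i\dot f(X_i)+O(\omega)$ on $\mathcal T_k$. For fixed $\alpha\in(0,1)$, the Berry–Esseen theorem gives
$$\mathsf q_{\alpha+O(1/k)}(f(\hat P))=f(P)+\sqrt{V[f]/k}\,\Phi^{-1}(\alpha)+O(\omega).\tag{11}$$
When $V[f]=0$, the sum is constant and (11) is immediate. Part (b) follows from (11) and Theorem 3.

For (d), inequality (10) holds for every code with $r=r_M$, so (11) gives the converse. For achievability, let $r=\mathsf q_{1-\epsilon_x}(R_x(\hat P))$. Encode the data, at cost $kr+O(\log k)$, on a subevent of $\{R_x(\hat P)\le r\}$ of probability $1-\epsilon_x$. On the other typical blocks use the semantic strategy of Lemma 1(d), which is available because $r\to R_x>R_s$. Semantic success has probability at least $\epsilon_x-o(1)>1-\epsilon_s$.

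### B. The Best Success Probability Within a Type

**Lemma 5.** Suppose the joint problem is regular. Let $\jmath(Q)=\sum_xQ(x)\jmath(x)$ be the affine part of $R(\cdot,d_s,d_x)$ at $P$. Let $\ell=kR+\sqrt kL$, with $L$ in a bounded set. Uniformly over typical types $Q$,
$$\max_{\substack{\text{types }J:\ J_X=Q,\\ kI(J)\le\ell,\ \mathsf d_x(J)\le d_x}}\big(1-\pi(J)\big)=\Phi(u/\tau)+O(\zeta),\qquad u=\frac{\ell-k\jmath(Q)}{\sqrt k},$$
and the feasible set is nonempty. The same holds for a regular semantic problem with $R_s>0$, using its parameters and omitting the data constraint.

*Proof.* We treat the joint problem. For the semantic problem, delete all data terms.

Write $\mathsf d=(\bar{\mathsf d}_s,\mathsf d_x)$ and $d=(d_s,d_x)$. Let $-\lambda=-(\lambda_s,\lambda_x)$ be the gradient of $R(P,\cdot,\cdot)$ at $d$. Both multipliers are positive, since by convexity a zero multiplier would allow its constraint to be removed without lowering the rate.

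Rate-distortion duality ([16]; see [2, Property 1]) supplies a function $\jmath$ with $\mathbb E[\jmath(X)]=R$ such that
$$\nu(w):=\sum_xP(x)e^{\jmath(x)-\lambda\cdot(\mathsf d(x,w)-d)}\le1\quad\text{for all }w.$$
Let $B_w(x)$ be the summand divided by $\nu(w)$, and put
$$\Gamma(J)=\sum_wJ_W(w)\big[D(J_{X|w}\|B_w)-\log\nu(w)\big]\ge0.$$
For $J_X=Q$, expanding the logarithms gives
$$\Gamma(J)=I(J)+D(Q\|P)-\jmath(Q)+\lambda\cdot(\mathsf d(J)-d).\tag{12}$$
Hence $R(Q,d_s,d_x)\ge\jmath(Q)-D(Q\|P)$, with equality at $P$. This identifies $\jmath$ with the affine part in the statement.

By (12), the set $\mathcal J^\star$ of minimizers for $R$ is the polytope defined by $J\ge0$ and
$$J_X=P,\quad\mathsf d(J)=d,\quad J(x,w)=J_W(w)B_w(x),\quad J_W(w)=0\ \text{ if }\nu(w)<1.$$
Hoffman's bound [17] states that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Together with Pinsker's inequality, it gives
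$$\operatorname{dist}(J,\mathcal J^\star)\le c\Big(\|Q-P\|+\|\mathsf d(J)-d\|+\sqrt{\Gamma(J)}\Big).\tag{13}$$

For a feasible type $J$, define
$$g=\Gamma(J)+\lambda_x(d_x-\mathsf d_x(J))+(\ell/k-I(J)),\qquad u'=u+\sqrt kD(Q\|P).$$
The three terms of $g$ are nonnegative and bounded. Also $u'=u+O(\zeta)=O(\sqrt{\log k})$. From (12) and (13),
$$\sqrt k\,\lambda_s(d_s-\bar{\mathsf d}_s(J))=u'-\sqrt k\,g,\qquad|v(J)-\sigma^2|\le c(\sqrt g+\sqrt\omega).\tag{14}$$

If $g>k^{-1/4}$, Hoeffding's inequality gives $1-\pi(J)=O(1/k)$. Otherwise $v(J)\to\sigma^2$ uniformly, and the Berry–Esseen theorem for independent bounded summands gives
$$1-\pi(J)=\Phi\Big(\frac{(u'-\sqrt k\,g)(1+\eta)}\tau\Big)+O(k^{-1/2}),\qquad|\eta|\le c(\sqrt g+\sqrt\omega)\le\tfrac12.\tag{15}$$
The numerator is at most
$$u'+c|u'|\sqrt\omega+\Big(c|u'|\sqrt g-\tfrac12\sqrt k\,g\Big).$$
The bracket is at most $c^2u'^2/(2\sqrt k)$, so the whole expression is at most $u+O(\zeta)$. This proves the upper bound.

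For the lower bound, take $a=d_s-(u/\sqrt k-A\omega)/\lambda_s$. Smoothness gives
$$R(Q,a,d_x)\le\ell/k-A\omega+c\omega,$$
where $c$ is independent of $A$ once $k$ is large. Round a minimizer without increasing either distortion. For large $A$, the resulting type is feasible. By (14), it has $g\le D(Q\|P)+A\omega=O(\omega)$. Equation (15) now gives the lower bound. ∎

### C. Parts (a) and (c)

Evaluate $u$ at $Q=\hat P$. For every event $\mathcal G$ of probability $\alpha$,
$$\mathbb E[1_{\mathcal G}\Phi(u/\tau)]\le\int_0^1\min\{\alpha,\mathbb P[\Phi(u/\tau)>t]\}\,dt=\Psi_{V,\tau}(L,\alpha)+O(k^{-1/2}).\tag{16}$$
The last step applies the Berry–Esseen theorem to $\jmath(\hat P)$, and is exact if $V=0$. The inequality becomes an equality when $\mathcal G$ consists of the smallest values of $\jmath(\hat P)$, with ties randomized. Denote that event by $\mathcal G_\alpha$.

For fixed $\alpha>0$, the derivative $\partial_L\Psi$ is positive and continuous. An error $O(\zeta)$ in probability can therefore be absorbed by changing $\ell$ by $O(\log k)$.

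*Part (a).* Suppose an admissible code has $kr_M\le\ell$, and let $\alpha=\mathbb P[\mathcal E_x^c]\ge1-\epsilon_x$. By (5), Lemma 5 and (16), we have $\mathbb P[\mathcal B]\le\Psi_{V,\tau}(L,\alpha)+O(\zeta)$. Since $\alpha-\Psi_{V,\tau}(L,\alpha)$ is nondecreasing in $\alpha$,
$$\epsilon_s\ge\alpha-\mathbb P[\mathcal B]\ge1-\epsilon_x-\Psi_{V,\tau}(L,1-\epsilon_x)-O(\zeta).$$
This fails when $L$ is smaller than the claimed coefficient by $A\zeta$, for large $A$, which proves the converse.

For achievability, use the maximizer of Lemma 5 on typical blocks in $\mathcal G_{1-\epsilon_x+1/k}$. On the other typical blocks use the semantic strategy of Lemma 1(d), which is available because $R>R_s$. The data failure probability is at most $\epsilon_x$. The semantic failure probability is at most
$$1-\epsilon_x-\Psi_{V,\tau}(L,1-\epsilon_x)+O(\zeta).$$
Take $L$ larger than the claimed coefficient by $A\zeta$, and apply Theorem 2.

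*Part (c).* Use the semantic version of Lemma 5, with $\ell=kR_s+\sqrt kL$. If an admissible code has $kr_M\le\ell$, then $\mathbb P[\mathcal B]$ is exponentially small by Lemma 3, because $R_s<R$. Applying (16) to $\mathcal G=\mathcal E_x$ gives
$$1-\epsilon_s\le\mathbb P[\mathcal B]+\mathbb P[\mathcal E_s^c\cap\mathcal E_x]\le\Psi_{V_s,\tau_s}(L,\epsilon_x)+O(\zeta).$$

For achievability, use the semantic maximizer on typical blocks in $\mathcal G_{\epsilon_x-1/k}$. On the other typical blocks use the data strategy of Lemma 1(d), which is available because $R_s>R_x$. The data failure probability is at most $\epsilon_x$, and semantic success has probability at least $\Psi_{V_s,\tau_s}(L,\epsilon_x)-O(\zeta)$. Adjusting $L$ by $\pm A\zeta$ as in part (a) completes the proof. ∎
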